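\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A barrier approach to second order variational inequalities\\
with bilateral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider possibly degenerate Isaacs variational inequalities on $\R^d$
with bounded Lipschitz data, compact control sets, a positive discount rate
and two ordered obstacles. We give a short proof of the theorem of Ghosh and
Rao that each has exactly one bounded continuous viscosity solution, and that
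this solution is a value function of a stochastic differential game. The
proof applies Perron's method to finite minima and maxima of smooth
functions, and uses It\^o's formula and the Crandall--Ishii lemma once each.
The same functions give the value and a saddle point of the associated game
of stopping.
\end{abstract}

\section{Introduction and preliminaries}

This paper concerns variational inequalities with two obstacles that come
from zero sum games driven by a possibly degenerate diffusion. Ghosh and Rao
\cite[Corollary 2.5]{GR} proved that such an inequality has a unique bounded
continuous viscosity solution, and represented it by a differential game with
enlarged control sets. Their proof is a reduction to the dynamic programming
theory of Fleming and Souganidis \cite{FS}. They then solved a game of
stopping \cite[Theorem 3.1]{GR} by a separate argument, which uses
sup-convolution, mollification and an additional noise in the manner of
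\'Swi\k{e}ch \cite{Sw}. Huang and Wei \cite{HW} have recently treated
recursive payoffs by means of backward stochastic equations. The most
elementary approach to problems of this kind that we know is the stochastic
Perron method of Bayraktar and S\^irbu \cite{BS,S1,S2}. There the value is
enclosed between two families of functions defined by martingale
inequalities, and a comparison principle closes the gap. Much of the work
lies in proving, by concatenation along stopping times, that these families
are stable under the operations of Perron's method.

We keep this plan but change the families. Our upper barriers are finite
minima of smooth functions, each of which is a strict classical supersolution
wherever it attains the minimum. This is a pointwise condition, so its
stability involves no probability. One application of It\^o's formula on a
fixed time grid then compares the barriers with the game, and both results of
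\cite{GR} follow. We need no dynamic programming principle, Markov property,
regularization or a priori continuity of the value. Besides basic It\^o
calculus, the proofs use only the Crandall--Ishii lemma, from which we derive
the comparison principle in the usual way. The setting is as follows.

Fix $\lambda>0$ and compact metric spaces $U_1,U_2$, and write $u=(u_1,u_2)$.
Let $b,\sigma,r$ be functions on $\R^d\times U_1\times U_2$ with values in
$\R^d$, $\R^{d\times d}$ and $\R$ respectively, and let
$\psi_1,\psi_2:\R^d\to\R$. Our standing assumptions are:
\begin{itemize}
\item[(A1)] $b$ and $\sigma$ are bounded, continuous, and locally Lipschitz
in $x$ uniformly in $u$.
\item[(A2)] $r,\psi_1,\psi_2$ are bounded, continuous, and Lipschitz in $x$
uniformly in $u$. Moreover $\psi_2\le\psi_1$.
\end{itemize}
Put $a=\sigma\sigma^*$. In \cite[\S\S1--2]{GR} the given object is a bounded
continuous matrix $a\ge0$, of class $C^2$ in $x$ uniformly in $u$, and
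$\sigma=a^{1/2}$. This is a case of (A1). Indeed, the square root of a
non-negative matrix function with bounded second derivatives is Lipschitz,
with a constant depending only on that bound and on $d$
\cite[Theorem 5.2.3]{SV}, and one may apply this to $\chi^2a$ for any smooth
cut-off function $\chi$.

For $p\in\R^d$ and a symmetric matrix $M$, set
\begin{gather*}
\ell(x,p,M,u)=\tfrac12\operatorname{tr}(a(x,u)M)+b(x,u)\cdot p+r(x,u),\\
H^+=\inf_{u_1\in U_1}\sup_{u_2\in U_2}\ell,\qquad
H^-=\sup_{u_2\in U_2}\inf_{u_1\in U_1}\ell.
\end{gather*}
The two variational inequalities, one for each sign, are formally
\begin{equation}\label{VI}
\left.\begin{array}{ll}
\psi_2\le v\le\psi_1 & \text{in }\R^d\\[2pt]
\lambda v-H^\pm(x,Dv,D^2v)\ge0 & \text{where }v<\psi_1\\[2pt]
\lambda v-H^\pm(x,Dv,D^2v)\le0 & \text{where }v>\psi_2
\end{array}\right\}.
\end{equation}

In \S2 we prove existence, uniqueness and the stochastic representation of
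the viscosity solutions of \eqref{VI}. The game of stopping is solved in \S3,
and \S4 closes the paper with a few comments.

\section{Viscosity solutions}

Since $\psi_2\le\psi_1$, we may define
\[
\bar H^\pm=(H^\pm\vee\lambda\psi_2)\wedge\lambda\psi_1
=(H^\pm\wedge\lambda\psi_1)\vee\lambda\psi_2 .
\]
These functions are continuous, and Lipschitz in $(p,M)$ uniformly in $x$.
The equation
\begin{equation}\label{HJI}
\lambda v-\bar H^\pm(x,Dv,D^2v)=0
\end{equation}
can be written as
$\max\{\min\{\lambda v-H^\pm,\lambda(v-\psi_2)\},\lambda(v-\psi_1)\}=0$.
So the following notion of solution is the one used in \cite{GR}.

\begin{definition}
An upper semicontinuous function $v$ is a \emph{viscosity subsolution} of
\eqref{VI} if $\lambda v(x)\le\bar H^\pm(x,D\zeta(x),D^2\zeta(x))$ whenever
$\zeta\in C^2$ and $v-\zeta$ has a local maximum at $x$. A lower
semicontinuous function is a \emph{viscosity supersolution} if the opposite
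inequality holds at local minima. A \emph{viscosity solution} has both
properties.
\end{definition}

We recall the game of \cite{GR}. Adjoin an isolated point to each control
set, $\bar U_i=U_i\cup\{\omega_i\}$. Extend $b$ and $\sigma$ by zero when
$u_1=\omega_1$ or $u_2=\omega_2$, and extend $r$ by
\[
r(x,\omega_1,u_2)=\lambda\psi_1(x)\quad(u_2\in U_2),\qquad
r(x,u_1,\omega_2)=\lambda\psi_2(x)\quad(u_1\in\bar U_1).
\]
The extended coefficients still satisfy (A1) and (A2). The supremum of $\ell$
over $\bar U_2$ is $(\sup_{U_2}\ell)\vee\lambda\psi_2$ if $u_1\in U_1$, and is
$\lambda\psi_1$ if $u_1=\omega_1$. Its infimum over $\bar U_1$ is
$(\inf_{U_1}\ell)\wedge\lambda\psi_1$ if $u_2\in U_2$, and is $\lambda\psi_2$
if $u_2=\omega_2$. Hence
\begin{equation}\label{Hbar}
\bar H^+=\inf_{u_1\in\bar U_1}\sup_{u_2\in\bar U_2}\ell,\qquad
\bar H^-=\sup_{u_2\in\bar U_2}\inf_{u_1\in\bar U_1}\ell .
\end{equation}

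Let $W$ be a $d$-dimensional Brownian motion with respect to a filtration
$(\mathcal F_t)$ satisfying the usual conditions. This may be the augmented
filtration of $W$ or a larger one. A \emph{control} of player $i$ is a
progressively measurable $\bar U_i$-valued process. Two controls \emph{agree}
on a time interval if they are equal there $dt\otimes P$-almost everywhere. A
\emph{strategy} of a player maps the opponent's controls to the player's own,
in such a way that, for every $T$, controls that agree on $[0,T]$ have images
that agree on $[0,T]$. A pair of controls $u(\cdot)$ determines the state
\begin{equation}\label{SDE}
dX(t)=b(X(t),u(t))\,dt+\sigma(X(t),u(t))\,dW(t),\qquad X(0)=x,
\end{equation}
and the payoff
$\bar R(x,u_1,u_2)=E\int_0^\infty e^{-\lambda t}r(X(t),u(t))\,dt$.
With $\alpha$ and $\beta$ ranging over the strategies of players 1 and 2, the
upper and lower values are
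\[
\bar V^+(x)=\sup_\beta\inf_{u_1(\cdot)}\bar R(x,u_1,\beta[u_1]),\qquad
\bar V^-(x)=\inf_\alpha\sup_{u_2(\cdot)}\bar R(x,\alpha[u_2],u_2).
\]

Until Theorem \ref{main} we work with the sign $+$. Let $\mathcal D$ be the
set of functions $c+\varphi_0$ with $c\in\R$ and
$\varphi_0\in C_c^\infty(\R^d)$. For smooth $\varphi$ put
\begin{align*}
G\varphi(y,u)&=\ell(y,D\varphi(y),D^2\varphi(y),u)-\lambda\varphi(y),\\
F[\varphi](y)&=\lambda\varphi(y)-\bar H^+(y,D\varphi(y),D^2\varphi(y))
=-\inf_{u_1\in\bar U_1}\sup_{u_2\in\bar U_2}G\varphi(y,u).
\end{align*}
If $\varphi\in\mathcal D$, then $G\varphi$ is bounded, continuous, and
Lipschitz in $y$ uniformly in $u$.

\begin{definition}
An \emph{upper barrier} is a function $v=\min(\varphi_1,\dots,\varphi_m)$,
with all $\varphi_i\in\mathcal D$, such that
\[
F[\varphi_i](y)>0\quad\text{whenever }\varphi_i(y)=v(y).
\]
A \emph{lower barrier} is a function $v=\max(\varphi_1,\dots,\varphi_m)$,
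with all $\varphi_i\in\mathcal D$, such that $F[\varphi_i](y)<0$ whenever
$\varphi_i(y)=v(y)$. We denote by $\ow$ the pointwise infimum of the upper
barriers, and by $\uw$ the pointwise supremum of the lower barriers.
\end{definition}

Fix $K>\sup|r|/\lambda$, where $r$ is the extended function. The constants
$K$ and $-K$ are an upper and a lower barrier. The minimum of two upper
barriers is an upper barrier, since a piece that attains the overall minimum
also attains the minimum in its own list. Likewise, lower barriers are closed
under finite maxima.

Each barrier $v$ is taken with a fixed list of pieces. Let $i(y)$ be the
first index with $\varphi_i(y)=v(y)$, and put
\[
G_v(y,u)=(G\varphi_{i(y)})(y,u).
\]
This function is Borel in $y$ and continuous in $u$. Given $x$, a pair of
controls, a stopping time $\rho\le\infty$ and a bounded continuous $v$, write
\[
J(\rho,v)=E\left[\int_0^\rho e^{-\lambda t}r(X(t),u(t))\,dt
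+e^{-\lambda\rho}v(X(\rho))\right].
\]
Here and below, discounted terminal terms are zero at time $\infty$.

\begin{lemma}\label{ito}
For each upper barrier $v$ there is a constant $C$ such that, for all $x$,
all pairs of controls, all stopping times $\rho$ and all $0<h\le1$,
\[
J(\rho,v)\le v(x)+E\int_0^\rho e^{-\lambda t}G_v(X(t_h),u(t))\,dt+C\sqrt h,
\qquad t_h=h\lfloor t/h\rfloor .
\]
For a lower barrier the opposite inequality holds, with $-C\sqrt h$ in place
of $C\sqrt h$.
\end{lemma}

\begin{proof}
Let $\rho_k=\rho\wedge kh$. On the $\mathcal F_{kh}$-measurable event
$\{\rho>kh,\ i(X(kh))=j\}$, apply It\^o's formula to
$e^{-\lambda t}\varphi_j(X(t))$ between $\rho_k$ and $\rho_{k+1}$. The
stochastic integral has a bounded integrand. We have $\varphi_j=v$ at
$X(\rho_k)$ and $\varphi_j\ge v$ at $X(\rho_{k+1})$. Taking expectations and
summing over $j$, we get
\[
J(\rho_{k+1},v)-J(\rho_k,v)\le
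E\int_{\rho_k}^{\rho_{k+1}}e^{-\lambda t}
(G\varphi_{i(X(kh))})(X(t),u(t))\,dt .
\]
The finitely many functions $G\varphi_j$ are Lipschitz in the state, and
$E|X(t)-X(t_h)|\le C'\sqrt h$ because $b$ and $\sigma$ are bounded. So
replacing $X(t)$ by $X(kh)$ changes the right side by at most
$C''\sqrt h\int_{kh}^{(k+1)h}e^{-\lambda t}dt$. Now sum over $k$, noting that
$J(\rho_0,v)=v(x)$ and that $J(\rho_k,v)\to J(\rho,v)$ by bounded convergence.
For a lower barrier use $\varphi_j\le v$ instead.
\end{proof}

\begin{lemma}\label{enclose}
We have $-K\le\uw\le\bar V^+\le\ow\le K$.
\end{lemma}

\begin{proof}
The outer inequalities hold because $\pm K$ are barriers. Fix $x$, a step
$0<h\le1$ and a dense sequence in each $\bar U_i$.

Let $v$ be an upper barrier, so that $\inf_{u_1}\sup_{u_2}G_v(y,u_1,u_2)<0$
for every $y$. The supremum is continuous in $u_1$ and Borel in $y$. Let
$f(y)$ be the first term of the sequence in $\bar U_1$ at which it is
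negative. Then $f$ is Borel.

Against any strategy $\beta$, player 1 has a control with
$u_1(t)=f(X(t_h))$. To construct it, start from $u^0\equiv f(x)$. For
$k\ge1$, let $X^{k-1}$ be the state under $(u^{k-1},\beta[u^{k-1}])$. Let
$u^k$ equal $u^{k-1}$ on $[0,kh)$ and $f(X^{k-1}(kh))$ on $[kh,\infty)$. The
control $u_1=\lim_k u^k$ agrees with $u^{k-1}$ on $[0,kh]$, and so do their
images under $\beta$. Thus the state $X$ under $(u_1,\beta[u_1])$ satisfies
$X(kh)=X^{k-1}(kh)$ almost surely, as required. Lemma \ref{ito} with
$\rho=\infty$ gives $\bar R(x,u_1,\beta[u_1])\le v(x)+C\sqrt h$. Since
$\beta$ and $h$ are arbitrary, $\bar V^+(x)\le v(x)$.

Now let $v$ be a lower barrier, so that $\sup_{u_2}G_v(y,u_1,u_2)>0$ for all
$y$ and $u_1$. Let $g(y,u_1)$ be the first term $u_2$ of the sequence in
$\bar U_2$ with $G_v(y,u_1,u_2)>0$. Then $g$ is Borel. Solving \eqref{SDE} on
the intervals $[kh,(k+1)h]$ in turn, define
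\[
\beta[u_1](t)=g(X(t_h),u_1(t)).
\]
By pathwise uniqueness, $\beta$ is a strategy. Lemma \ref{ito} gives
$\bar R(x,u_1,\beta[u_1])\ge v(x)-C\sqrt h$ for every control $u_1$. Hence
$\bar V^+(x)\ge v(x)$.
\end{proof}

The rest of this section is analytic. The function $\ow$ is upper
semicontinuous and $\uw$ is lower semicontinuous. If $Q$ is compact and
$\zeta$ is continuous, then
\begin{equation}\label{cover}
\ow<\zeta\text{ on }Q\quad\Longrightarrow\quad
v<\zeta\text{ on }Q\text{ for some upper barrier }v.
\end{equation}
Indeed, finitely many of the open sets $\{v<\zeta\}$ cover $Q$, and we take
the minimum of the corresponding barriers. The symmetric statement holds for
$\uw$.

\begin{lemma}\label{perron}
The function $\ow$ is a viscosity subsolution, and $\uw$ is a viscosity
supersolution.
\end{lemma}

\begin{proof}
Suppose that the subsolution inequality for $\ow$ fails at $x_0$ for some
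test function. To its second order Taylor polynomial at $x_0$, add a constant
and a small positive multiple of $|y-x_0|^2$. This gives a polynomial $q$ and
an open ball $B$ around $x_0$ with
\[
q(x_0)=\ow(x_0),\qquad q>\ow\text{ on }B\setminus\{x_0\},\qquad F[q](x_0)>0.
\]
Take $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ near $x_0$, and
let $\varphi=\chi q+(1-\chi)(K+1)$. Then $\varphi\in\mathcal D$, we have
$\varphi>\ow$ except at $x_0$, and $F[\varphi]>\lambda$ outside $B$.

Choose $0<\gamma<1$ with $\lambda\gamma<F[\varphi](x_0)$. The set
$Q=\{F[\varphi]\le\lambda\gamma\}$ is compact and does not contain $x_0$. By
\eqref{cover} there is an upper barrier $v$ with $v<\varphi$ on $Q$. Hence
$v<\varphi-\delta$ on $Q$ for some $0<\delta<\gamma$. In
$v\wedge(\varphi-\delta)$, the new piece can attain the minimum only outside
$Q$, and there $F[\varphi-\delta]=F[\varphi]-\lambda\delta>0$. So
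$v\wedge(\varphi-\delta)$ is an upper barrier. Its value at $x_0$ is at most
$\ow(x_0)-\delta$, which contradicts the definition of $\ow$.

The proof for $\uw$ is the same, with the inequalities and the signs of the
perturbations reversed and with $-K-1$ in place of $K+1$.
\end{proof}

The next lemma is the standard comparison principle. Its proof uses the
Crandall--Ishii lemma in the following form \cite[Theorem 3.2 and (3.10)]{CIL}.
\emph{Let $v$ and $-z$ be upper semicontinuous on $\R^d$, let $n>0$, and let
$v(x)-z(y)-\frac n2|x-y|^2$ attain its maximum at $(\hat x,\hat y)$. Put
$p=n(\hat x-\hat y)$. Then there are symmetric matrices $M,N$ with
$(p,M)\in\bar J^{2,+}v(\hat x)$, $(p,N)\in\bar J^{2,-}z(\hat y)$ and}
\begin{equation}\label{sums}
M\xi\cdot\xi-N\xi'\cdot\xi'\le3n|\xi-\xi'|^2\qquad(\xi,\xi'\in\R^d).
\end{equation}
Here $\bar J^{2,\pm}$ are the closed semijets of \cite{CIL}. The viscosity
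inequalities extend to them because $\bar H^+$ is continuous.

\begin{lemma}\label{compare}
If $v$ is a bounded viscosity subsolution and $z$ is a bounded viscosity
supersolution, then $v\le z$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $v_\eta(x)=v(x)-\eta(1+|x|^2)^{1/2}$. The square root is
positive and has bounded first and second derivatives. Hence
$\lambda v_\eta-\bar H^+(x,Dv_\eta,D^2v_\eta)\le C\eta$ in the viscosity
sense, with $C$ independent of $\eta$.

For real $n\ge1$, the function $v_\eta(x)-z(y)-\frac n2|x-y|^2$ attains its
maximum $S_n$ at some point $(x_n,y_n)$. Since $S_n\ge\sup(v_\eta-z)$, these
points stay in a ball that depends on $\eta$ but not on $n$. The numbers $S_n$
decrease to a finite limit, so
\[
\tfrac n4|x_n-y_n|^2\le S_{n/2}-S_n\longrightarrow0 .
\]
Take $p,M,N$ as above for $v_\eta$ and $z$. Apply \eqref{sums} to
corresponding columns of $\sigma(x_n,u)$ and $\sigma(y_n,u)$, and use (A1)
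and (A2). This gives, for every $u$,
\[
\ell(x_n,p,M,u)-\ell(y_n,p,N,u)\le
C_\eta\bigl(n|x_n-y_n|^2+|x_n-y_n|\bigr)=:\varepsilon_n .
\]
By \eqref{Hbar} and the two viscosity inequalities,
\[
\lambda\sup(v_\eta-z)\le\lambda\bigl(v_\eta(x_n)-z(y_n)\bigr)
\le C\eta+\varepsilon_n .
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

We can now prove the main result, which is \cite[Corollary 2.5]{GR}.

\begin{theorem}\label{main}
Under {\rm(A1)} and {\rm(A2)}, each of the two problems \eqref{VI} has
exactly one bounded continuous viscosity solution. It is $\bar V^+$ for $H^+$
and $\bar V^-$ for $H^-$. Moreover $\bar V^+=\ow=\uw$.
\end{theorem}

\begin{proof}
Lemmas \ref{enclose}, \ref{perron} and \ref{compare} give
\[
\uw\le\bar V^+\le\ow\le\uw .
\]
So $\bar V^+$ is bounded, is both upper and lower semicontinuous, and is a
viscosity solution. Uniqueness follows from Lemma \ref{compare}.

The four lemmas used only the inf-sup formula in \eqref{Hbar}, the compactness
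of the sets $\bar U_i$ and the regularity of the extended $b,\sigma,r$. They
therefore apply to the game in which the players are exchanged and the
extended $r$ is replaced by $-r$. That game has upper value $-\bar V^-$ and
upper Hamiltonian $-\bar H^-(x,-p,-M)$. Changing the sign of the unknown
turns its equation into \eqref{HJI} with $\bar H^-$, which proves the
assertion for $\bar V^-$.
\end{proof}

\begin{remark}
The enlarged game and \eqref{Hbar} come from \cite{GR}, and the local
modification in Lemma \ref{perron} is Ishii's \cite{I}. Enclosing the value
between two Perron envelopes, with a Dini type argument such as
\eqref{cover}, is the idea of \cite{BS,S1}. Feedback sampled on a time grid
goes back to Krasovskii and Subbotin \cite{KS}. S\^irbu \cite{S2} combines it
with Perron's method through asymptotic stochastic semisolutions, and also
points to an analytic variant. A Perron construction from classical
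semisolutions joined in time appears, for path dependent equations, in
\cite{ETZ}. What we add is the use of this particular class of barriers. It
is large enough for Lemma \ref{perron} and smooth enough for Lemma \ref{ito}.
\end{remark}

\section{Application to stochastic games}

We turn to the game in which the players choose only when to stop. Let
$b,\sigma,r,\psi_1,\psi_2$ be bounded Lipschitz functions of $x$ alone, with
$\psi_2\le\psi_1$. This is the case of \S1 in which $U_1\times U_2$ is a
single point $u^\circ$. We write $H$ for $H^+=H^-$. From now on $X$ and $J$
refer to the constant control $u^\circ$, so that
\[
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x .
\]
Players 1 and 2 choose $(\mathcal F_t)$-stopping times $\theta$ and $\tau$
with values in $[0,\infty]$. The first minimizes and the second maximizes
\[
R(x,\theta,\tau)=E\left[\int_0^{\theta\wedge\tau}e^{-\lambda t}r(X(t))\,dt
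+e^{-\lambda\theta}\psi_1(X(\theta))\mathbf 1_{\theta<\tau}
+e^{-\lambda\tau}\psi_2(X(\tau))\mathbf 1_{\tau\le\theta}\right].
\]
The following result is \cite[Theorem 3.1]{GR}.

\begin{theorem}\label{stop}
Under the assumptions of this section, let $w$ be the unique bounded
continuous viscosity solution of \eqref{VI}. Then $\psi_2\le w\le\psi_1$. For
every $x$, the stopping times
\[
\hat\theta=\inf\{t\ge0:w(X(t))=\psi_1(X(t))\},\qquad
\hat\tau=\inf\{t\ge0:w(X(t))=\psi_2(X(t))\}
\]
satisfy
\begin{equation}\label{saddle}
R(x,\hat\theta,\tau)\le w(x)\le R(x,\theta,\hat\tau)
\qquad\text{for all }\theta,\tau .
\end{equation}
Consequently $\inf_\theta\sup_\tau R=\sup_\tau\inf_\theta R=w(x)$, and
$(\hat\theta,\hat\tau)$ is a saddle point.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, $w=\ow=\uw$. An upper barrier $v$ satisfies, at every
$y$,
\[
\lambda v(y)>
\Bigl(\bigl(G_v(y,u^\circ)+\lambda v(y)\bigr)\vee\lambda\psi_2(y)\Bigr)
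\wedge\lambda\psi_1(y).
\]
Hence $v>\psi_2$ everywhere, and $G_v(\cdot,u^\circ)<0$ wherever $v<\psi_1$.
A lower barrier satisfies the opposite inequality. Hence it lies below
$\psi_1$, and has $G_v(\cdot,u^\circ)>0$ wherever $v>\psi_2$. In particular
$\psi_2\le w\le\psi_1$.

Let $\theta_n$ be the first exit time of $X$ from the compact set
\[
Q_n=\{y:|y|\le n,\ w(y)\le\psi_1(y)-1/n\}.
\]
These sets increase, lie in $\{w<\psi_1\}$, and eventually contain any given
compact subset of $\{w<\psi_1\}$. Since $X$ has continuous paths,
$\theta_n\uparrow\hat\theta$.

Fix $n$ and $\varepsilon>0$. By \eqref{cover} there is an upper barrier $v$
with $v<\psi_1$ on $Q_n$. Taking its minimum with another upper barrier, we
may also assume that $v(x)<w(x)+\varepsilon$. For $t<\theta_n$ we have
$X(t_h)\in Q_n$, so $G_v(X(t_h),u^\circ)<0$. Letting $h\to0$ in Lemma
\ref{ito}, we obtain for every $\tau$
\[
J(\theta_n\wedge\tau,w)\le J(\theta_n\wedge\tau,v)\le v(x)<w(x)+\varepsilon .
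\]
Let $\varepsilon\to0$ and $n\to\infty$. By bounded convergence,
$J(\hat\theta\wedge\tau,w)\le w(x)$. Now $\psi_1=w$ at $X(\hat\theta)$ when
$\hat\theta<\infty$, and $\psi_2\le w$ everywhere. Therefore
\[
R(x,\hat\theta,\tau)\le J(\hat\theta\wedge\tau,w)\le w(x).
\]

The same argument with lower barriers and the sets
$\{|y|\le n,\ w\ge\psi_2+1/n\}$ gives $J(\theta\wedge\hat\tau,w)\ge w(x)$.
Since $\psi_2=w$ at $X(\hat\tau)$ when $\hat\tau<\infty$, and $\psi_1\ge w$
everywhere, we have $R(x,\theta,\hat\tau)\ge J(\theta\wedge\hat\tau,w)$. This
proves \eqref{saddle}.
\end{proof}

\begin{remark}
Values and saddle points of stopping games are known for much more general
Markov processes, though without the viscosity characterization; see Stettner
\cite{St} and Ekstr\"om and Peskir \cite{EP}. The argument closest to ours is
that of \cite{BS}, which is written for a finite horizon and also obtains the
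optimal times as limits. There, stability under minima and maxima requires an
infinite sequence of stopping times, and the local modification requires a
further concatenation over the crossings of an annulus. For barriers the
first property is immediate, and the second is the pointwise check in Lemma
\ref{perron}.
\end{remark}

\section{Conclusions}

Under (A1) and (A2), we have obtained the viscosity solutions of \eqref{VI}
as envelopes of piecewise smooth strict sub- and supersolutions. This reduces
their stochastic representation, and the construction of a saddle point for
the stopping game, to It\^o's formula for smooth functions. The argument
takes place on the given probability space and needs no ellipticity. It also
shows that the values do not depend on the filtration, since the barriers are
defined without reference to it.

Ghosh and Rao end their paper with a conjecture on games of mixed type, in
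which each player both controls and stops. We have not discussed these games.
They are studied, with non-anticipating stopping strategies, in \cite{HW}.

\end{document}
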